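Claude

*Autonomous unpublished manuscript*

Research Article

# A Short Proof of the Ceng–Ho Convergence Theorems for the Hybrid Extragradient Method with Regularization

Ceng and Ho gave a strong and a weak convergence theorem for common solutions of convex minimization, equilibrium, variational inequality and fixed point problems in Hilbert space. We derive both from one descent inequality, using none of their lemmas and assuming continuity instead of uniform continuity of the fixed point mapping. Strong convergence is obtained under the normalization $\lambda_n(L+\alpha_n)\le 1$, which the original proof also uses but the original statement omits. An example shows that it cannot simply be dropped. When it is not imposed, we determine exactly when the conclusion holds.

## 1. Introduction

In what follows, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the nearest point mapping onto $C$. We consider three kinds of problems on $C$.

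The first is the generalized mixed equilibrium problem of Peng and Yao [1]. Its data are a bifunction $F:C\times C\to\mathbf R$, a function $\varphi:C\to\mathbf R\cup\{+\infty\}$ and a mapping $B:C\to H$. One seeks $u\in C$ with $\varphi(u)<\infty$ and
$$F(u,y)+\varphi(y)-\varphi(u)+\langle Bu,y-u\rangle\ge0,\quad\forall y\in C.\tag{1}$$
The solutions form the set $\mathrm{GMEP}(F,\varphi,B)$. Variational inequalities are the special case $\mathrm{VI}(C,A)=\mathrm{GMEP}(0,0,A)$. For $x\in H$ and $r>0$, the resolvent $T_r^{(F,\varphi)}x$ is the solution of (1) with $Bu=(u-x)/r$. In particular, $T_r^{(0,0)}=P_C$.

The second is to minimize over $C$ a convex function $f$ with $L$-Lipschitz gradient. We write $\Gamma$ for the set of minimizers and $f_\alpha=f+\frac\alpha2\|\cdot\|^2$ for the Tikhonov regularization.

The third is to find a point of the fixed point set $\mathrm{Fix}(S)$ of a mapping $S:C\to C$ satisfying
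$$\|S^nx-S^ny\|^2\le(1+\gamma_n)\|x-y\|^2+\kappa\|(x-S^nx)-(y-S^ny)\|^2+c_n\tag{2}$$
for all $x,y\in C$ and $n\ge1$. Here $0\le\kappa<1$, and $\gamma_n,c_n\ge0$ tend to zero. These are the asymptotically $\kappa$-strict pseudocontractions in the intermediate sense of Sahu et al. [2].

Cai and Bu [3] treated the first and third kinds together. Ceng and Ho [4] added the second through a regularized version of Korpelevich's extragradient step [5]. From $x_n$ they compute
$$\begin{aligned}
u_n&=T^{(F_M,\varphi_M)}_{r_{M,n}}(I-r_{M,n}B_M)\cdots T^{(F_1,\varphi_1)}_{r_{1,n}}(I-r_{1,n}B_1)x_n,\\
\tilde x_n&=P_C(I-\lambda_{N,n}A_N)\cdots P_C(I-\lambda_{1,n}A_1)u_n,\\
t_n&=P_C(\tilde x_n-\lambda_n\nabla f_{\alpha_n}(\tilde x_n)),\\
z_n&=P_C(\tilde x_n-\lambda_n\nabla f_{\alpha_n}(t_n)),\\
k_n&=\delta_nz_n+(1-\delta_n)S^nz_n,\\
y_n&=(1-\beta_n)x_n+\beta_nk_n.
\end{aligned}\tag{3}$$
The target is the set
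$$\Omega=\bigcap_{j=1}^M\mathrm{GMEP}(F_j,\varphi_j,B_j)\cap\bigcap_{i=1}^N\mathrm{VI}(C,A_i)\cap\mathrm{Fix}(S)\cap\Gamma .$$
(We have corrected evident misprints of [4] in these formulas.) Their first algorithm continues with the shrinking projection step of Takahashi et al. [6]. Given $x_0\in H$, it sets $C_1=C$, $x_1=P_Cx_0$ and, for $n\ge1$,
$$\begin{aligned}
\theta_n&=(\gamma_n+\lambda_n\alpha_n)\Delta_n^2+3\lambda_n\alpha_n(1+\gamma_n)^2\varrho^2+c_n,\\
C_{n+1}&=\{z\in C_n:\|y_n-z\|^2\le\|x_n-z\|^2+\theta_n\},\\
x_{n+1}&=P_{C_{n+1}}x_0,
\end{aligned}\tag{4}$$
where $\Delta_n=\sup_{p\in\Omega}\|x_n-p\|$ and $\varrho=\sup_{p\in\Omega}\|p\|$.

Their main result [4, Theorem 24] asserts that $x_n\to P_\Omega x_0$. It assumes conditions (H1)–(H4) of Section 3, boundedness of $\Omega$, uniform continuity of $S$, and either a coercivity condition (B1) or the condition (B2) that $C$ is bounded. Their second algorithm sets $x_{n+1}=y_n$ and converges weakly under further conditions on the parameters [4, Theorem 30].

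The proof of the main result starts by assuming a slightly stronger form of
$$\lambda_n(L+\alpha_n)\le1\tag{5}$$
for every $n$; see [4, (47)]. This is presented as no loss of generality, and (5) is indeed automatic for large $n$. However, a point removed by an early cut in (4) never returns, and without the normalization the statement is false (Example 7).

Several shortcuts are known for related algorithms. One can prove norm convergence of shrinking projections before identifying the limit, either through Mosco convergence, as Kimura and Takahashi [7] do, or by the Cauchy argument found in Bauschke et al. [8]. We use the latter. Hieu [9] and Uba [10] apply it to other algorithms with equilibrium constraints. After this step, the work of showing that the limit solves every problem remains. In [9], the closest of these papers, that work still follows the pattern of [4]. Operator residuals are estimated first and displacements second, and then $x_n-Sx_n\to0$ is derived from a uniform continuity property.

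In this paper we shorten that remaining work. One inequality controls all the displacements from $x_n$ to $z_n$ together with the gap $f(t_n)-\min_Cf$. The powers $S^n$ are then evaluated at the limit itself. Under (H1)–(H4) and boundedness of $\Omega$, this proves [4, Theorem 24] when (5) holds, and also in every other case in which its conclusion is true. The same inequality proves [4, Theorem 30] with no normalization. The individual estimates are of classical type and are credited where they appear.

## 2. Preliminaries

The arrows $\to$ and $\rightharpoonup$ stand for norm and weak convergence. We use the identity
$$2\langle x-u,u-p\rangle=\|x-p\|^2-\|u-p\|^2-\|x-u\|^2\tag{6}$$
and the projection inequality: if $K$ is closed and convex, $u=P_Kx$ and $y\in K$, then
$$\langle x-u,u-y\rangle\ge0,\quad\text{that is,}\quad\|u-y\|^2\le\|x-y\|^2-\|x-u\|^2.\tag{7}$$
We also use the weak lower semicontinuity of convex lower semicontinuous functions, and the gradient inequality
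$$f(x)-f(y)\le\langle\nabla f(x),x-y\rangle,\quad x,y\in C.\tag{8}$$

A mapping $B$ is $\mu$-inverse strongly monotone ($\mu$-ism), where $\mu>0$, if $\langle Bx-By,x-y\rangle\ge\mu\|Bx-By\|^2$ on its domain, which may be $C$ or $H$. Such a mapping is monotone and $(1/\mu)$-Lipschitz. Bifunctions will satisfy the following conditions for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{s\downarrow0}F(x+s(z-x),y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

In Lemmas 1 and 2, $F$ satisfies (A1)–(A4), $\varphi$ is proper, convex and lower semicontinuous, and $B$ is $\mu$-ism. We merge these data into one bifunction (cf. [11]). Put $D=\{u\in C:\varphi(u)<\infty\}$, and for $u\in D$ and $y\in C$ let $\Psi(u,y)$ be the left side of (1). Term by term, $\Psi$ satisfies (A1)–(A3) on $D$, and $\Psi(u,\cdot)$ is convex and lower semicontinuous on $C$.

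The first lemma is Minty's classical device; see [12].

**Lemma 1.** *A point $w\in C$ belongs to $\mathrm{GMEP}(F,\varphi,B)$ if and only if $\Psi(y,w)\le0$ for all $y\in D$.*

*Proof.* Necessity follows from (A2) for $\Psi$. Conversely, the condition forces $w\in D$. For $y\in D$ and $0<s<1$, the point $y_s=w+s(y-w)$ lies in $D$, and
$$0=\Psi(y_s,y_s)\le s\Psi(y_s,y)+(1-s)\Psi(y_s,w)\le s\Psi(y_s,y).$$
Divide by $s$ and use (A3) to get $\Psi(w,y)\ge0$. For $y\in C\setminus D$ this inequality is trivial. □

Part (i) of the next lemma is a direct form of the known averagedness estimate for forward–backward steps (cf. [13]).

**Lemma 2.** *Write $J_r=T_r^{(F,\varphi)}(I-rB)$ for $r>0$.*

(i) *If $u=J_rx$ and $p\in\mathrm{GMEP}(F,\varphi,B)$, then*
$$\|u-p\|^2+\Big(1-\frac r{2\mu}\Big)\|x-u\|^2\le\|x-p\|^2.\tag{9}$$

(ii) *If $u_n=J_{r_n}x_n$, $\inf r_n>0$, $x_n-u_n\to0$ and $u_n\rightharpoonup w$, then $w\in\mathrm{GMEP}(F,\varphi,B)$.*

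*Proof.* The relation $u=J_rx$ means that $u\in D$ and
$$F(u,y)+\varphi(y)-\varphi(u)+\Big\langle Bx+\frac{u-x}r,\,y-u\Big\rangle\ge0,\quad\forall y\in C.\tag{10}$$

(i) Take $y=p$ in (10), add the inequality $\Psi(p,u)\ge0$, and use (A2). With $g=Bx-Bp$, this gives
$$\frac1r\langle x-u,u-p\rangle\ge\langle g,u-p\rangle\ge\mu\|g\|^2-\|g\|\,\|x-u\|\ge-\frac{\|x-u\|^2}{4\mu}.$$
By (6), this is (9).

(ii) The weak limit $w$ lies in $C$. For $y\in D$, (10) gives
$$\Psi(y,u_n)\le-\Psi(u_n,y)\le\Big(\frac1\mu+\frac1{r_n}\Big)\|x_n-u_n\|\,\|y-u_n\|\to0.$$
Thus $\Psi(y,w)\le0$, and Lemma 1 applies. □

Next comes Korpelevich's estimate [5]. We keep the function values in it, and we bound the regularization error independently of the iterates.

**Lemma 3.** *Let $x,p\in C$, $\lambda>0$ and $\alpha\ge0$. Put $t=P_C(x-\lambda\nabla f_\alpha(x))$, $z=P_C(x-\lambda\nabla f_\alpha(t))$ and $q=\lambda(L+\alpha)$. Then*
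$$\|z-p\|^2+(1-q)\big(\|x-t\|^2+\|t-z\|^2\big)+2\lambda\big(f(t)-f(p)\big)\le\|x-p\|^2+\tfrac12\lambda\alpha\|p\|^2.\tag{11}$$

*Proof.* Let $G=\nabla f+\alpha I$. By (7),
$$\langle x-t,t-z\rangle\ge\lambda\langle Gx,t-z\rangle,\qquad\langle x-z,z-p\rangle\ge\lambda\langle Gt,z-p\rangle.$$
Adding these and using (6), we obtain
$$\|x-p\|^2-\|z-p\|^2-\|x-t\|^2-\|t-z\|^2\ge2\lambda\langle Gx-Gt,t-z\rangle+2\lambda\langle Gt,t-p\rangle.$$
Since $G$ is $(L+\alpha)$-Lipschitz, the first term on the right is at least $-q(\|x-t\|^2+\|t-z\|^2)$. For the second, (8) and $\langle t,t-p\rangle\ge-\frac14\|p\|^2$ give $\langle Gt,t-p\rangle\ge f(t)-f(p)-\frac\alpha4\|p\|^2$. □

Finally, put $R_n=I-S^n$. As in the work of Browder and Petryshyn [14] on strict pseudocontractions, expanding the left side of (2) turns it into
$$(1-\kappa)\|R_nx-R_ny\|^2\le2\langle R_nx-R_ny,x-y\rangle+\gamma_n\|x-y\|^2+c_n.\tag{12}$$
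This form makes the following facts immediate (cf. [2]).

**Lemma 4.** *Let $S:C\to C$ be continuous and satisfy (2).*

(i) *If $z\in C$, $p\in\mathrm{Fix}(S)$ and $0\le\tau\le1-\kappa$, then $\|z-\tau R_nz-p\|^2\le(1+\gamma_n)\|z-p\|^2+c_n$.*

(ii) *If $s_n,s_n'\in C$ and $s_n-s_n'\to0$, then $R_ns_n-R_ns_n'\to0$.*

(iii) *If $w\in C$ and $R_nw\to0$, then $Sw=w$.*

*Proof.* (i) The left side equals $\|z-p\|^2+\tau\big(\tau\|R_nz\|^2-2\langle R_nz,z-p\rangle\big)$. Apply (12), noting that $R_np=0$.

(ii) By (12), $d_n=\|R_ns_n-R_ns_n'\|$ satisfies $(1-\kappa)d_n^2\le o(1)\,d_n+o(1)$. Hence $d_n\to0$.

(iii) Since $S^nw\to w$, continuity gives $Sw=\lim S^{n+1}w=w$. □

*Remark 5.* The notation $P_\Omega$ and $T_r^{(F,\varphi)}$ presupposes two known facts (cf. [2, 12]). We verify them for completeness.

(i) *$\Omega$ is closed and convex.* This is clear for $\Gamma$, and Lemma 1 gives it for the equilibrium and variational inequality solution sets. The set $\mathrm{Fix}(S)$ is closed by continuity. Let $w=sp+(1-s)p'$ with $p,p'\in\mathrm{Fix}(S)$ and $0\le s\le 1$. Averaging (12) for the pairs $(w,p)$ and $(w,p')$ with weights $s$ and $1-s$ gives $(1-\kappa)\|R_nw\|^2\le\gamma_n\|p-p'\|^2+c_n$. So $Sw=w$ by Lemma 4(iii).

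(ii) *The resolvent exists and is unique, even without* (B1) *or* (B2). For $Bu=(u-x)/r$ we have $\Psi(u,y)+\Psi(y,u)\le-\|u-y\|^2/r$ on $D\times D$, which gives uniqueness. For existence we use Fan's lemma [15]: weakly compact sets $K(y)\subset H$, $y\in D$, have a common point if $\mathrm{conv}\{y_1,\dots,y_l\}\subset\bigcup_iK(y_i)$ for all $y_1,\dots,y_l\in D$. Take
$$K(y)=\{w\in C:\Psi(y,w)+\|w-y\|^2/r\le0\}.$$
This set is closed and convex, and it is bounded because $\Psi(y,\cdot)$ has a continuous affine minorant. If $w\in\mathrm{conv}\{y_1,\dots,y_l\}$, then $\Psi(w,w)=0$ and convexity give $\Psi(w,y_i)\ge0$ for some $i$, so $w\in K(y_i)$. A common point of the sets $K(y)$ solves (1) by Lemma 1.

## 3. Strong Convergence Theorem

This section treats the algorithm (3)–(4). We work under the following hypotheses, where $1\le j\le M$ and $1\le i\le N$.

- (H1) Each $F_j$ satisfies (A1)–(A4), each $\varphi_j$ is proper, convex and lower semicontinuous, $B_j$ is $\mu_j$-ism, and $A_i$ is $\eta_i$-ism.
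- (H2) $f:C\to\mathbf R$ is convex with $L$-Lipschitz gradient. The mapping $S:C\to C$ is continuous and satisfies (2) with $0\le\kappa<1$, $\gamma_n\to0$ and $c_n\to0$.
- (H3) $0\le\alpha_n\to0$, $\;0<a\le\beta_n\le1$ and $\kappa\le\delta_n\le b<1$. The sequences $\{\lambda_n\}$, $\{r_{j,n}\}$ and $\{\lambda_{i,n}\}$ lie in compact subintervals of $(0,1/L)$, $(0,2\mu_j)$ and $(0,2\eta_i)$, respectively.
- (H4) $\Omega\ne\emptyset$.

By (H3), there is an index $n_0\ge1$ such that (5) holds for all $n\ge n_0$. We fix one.

**Theorem 6.** *Assume* (H1)–(H4), *let $\Omega$ be bounded, and let $x_0\in H$.*

(a) *If (5) holds for every $n$, then the sequence $\{x_n\}$ of (3)–(4) is well defined and converges strongly to $P_\Omega x_0$.*

(b) *In general, this conclusion holds if and only if $C_{n_0}$ is defined and contains $P_\Omega x_0$.*

*Proof.* Part (a) is the case $n_0=1$ of (b). The condition in (b) is necessary because $C_{n_0}$ is closed and contains $x_n$ for $n\ge n_0$. We prove sufficiency in three steps.

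*Step 1 (the descent inequality).* Put $m=M+N$, and regard the $i$th variational inequality as equilibrium problem number $M+i$, with
$$F_{M+i}=0,\quad\varphi_{M+i}=0,\quad B_{M+i}=A_i,\quad\mu_{M+i}=\eta_i,\quad r_{M+i,n}=\lambda_{i,n}.$$
Then (3) passes through the chain of points
$$v_n^0=x_n,\qquad v_n^j=T^{(F_j,\varphi_j)}_{r_{j,n}}(I-r_{j,n}B_j)v_n^{j-1}\quad(1\le j\le m),\qquad v_n^{m+1}=t_n,\qquad v_n^{m+2}=z_n,$$
in which $v_n^m=\tilde x_n$. Define
$$E_n=\sum_{j=1}^{m+2}\|v_n^j-v_n^{j-1}\|^2+\Big(f(t_n)-\min_Cf\Big),$$
and let $\sigma_n$ be the least of the numbers $2\lambda_n$, $\;1-\lambda_n(L+\alpha_n)$ and $1-r_{j,n}/(2\mu_j)$, $1\le j\le m$. Then $\sigma_n\ge0$ for $n\ge n_0$, and $\liminf\sigma_n>0$.

Let $p\in\Omega$ and $n\ge n_0$. Adding (9) for the first $m$ links of the chain and (11) for the last two gives
$$\|z_n-p\|^2+\sigma_nE_n\le\|x_n-p\|^2+\tfrac12\lambda_n\alpha_n\|p\|^2.$$
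Since $k_n=z_n-(1-\delta_n)R_nz_n$, Lemma 4(i) now yields
$$\|k_n-p\|^2+\sigma_nE_n\le\|x_n-p\|^2+\varepsilon_n(p),\tag{13}$$
where
$$\varepsilon_n(p)=\gamma_n\|x_n-p\|^2+\tfrac12(1+\gamma_n)\lambda_n\alpha_n\|p\|^2+c_n.$$

*Step 2 ($x_n$ and $k_n$ have a common limit).* From now on let $p=P_\Omega x_0$, and note that $\varepsilon_n(p)\le\theta_n$. The inequality defining $C_{n+1}$ is affine in $z$, so the sets $C_n$ are closed and convex. For $n\ge n_0$, (13) and convexity give $\|y_n-p\|^2\le\|x_n-p\|^2+\theta_n$. As $p\in C_{n_0}$, induction shows that every $C_n$ is defined and contains $p$. Hence $\{x_n\}$ is well defined and $\|x_n-x_0\|\le\|p-x_0\|$.

For $l\ge n$ we have $x_l\in C_n$, so (7) gives
$$\|x_l-x_n\|^2\le\|x_l-x_0\|^2-\|x_n-x_0\|^2.$$
Thus the bounded sequence $\|x_n-x_0\|$ is nondecreasing, and $\{x_n\}$ is Cauchy. Its limit $w\in C$ satisfies
$$\|w-x_0\|\le\|p-x_0\|.\tag{14}$$
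Since $\{\Delta_n\}$ is bounded, $\theta_n\to0$. From $x_{n+1}\in C_{n+1}$ we get $\|y_n-x_{n+1}\|^2\le\|x_n-x_{n+1}\|^2+\theta_n\to0$. Therefore $y_n\to w$, and $k_n=x_n+(y_n-x_n)/\beta_n\to w$.

*Step 3 (the limit is $p$).* Since $x_n$ and $k_n$ have the same limit, (13) gives $E_n\to0$. Hence $v_n^j\to w$ for every $j$, and $f(w)=\lim f(t_n)=\min_Cf$. By Lemma 2(ii), $w$ solves all $m$ equilibrium problems. Also,
$$R_nz_n=\frac{z_n-k_n}{1-\delta_n}\to0,$$
so $R_nw\to0$ by Lemma 4(ii), and $Sw=w$ by Lemma 4(iii). Thus $w\in\Omega$, and (14) forces $w=p$. □

The next example shows that (5) cannot be deleted from part (a).

*Example 7.* Let $H=\mathbf R$, $C=[-3,3]$, $f(x)=x^2/2$, $L=1$ and $S=I$. Let $M=N=1$, with $F_1,\varphi_1,A_1,B_1$ all zero. Take
$$\kappa=\gamma_n=c_n=\delta_n=0,\qquad\beta_n=\mu_1=\eta_1=r_{1,n}=\lambda_{1,n}=1,\qquad\lambda_n=\tfrac12,$$
and let $\alpha_1=3$ and $\alpha_n=0$ for $n\ge2$. Every hypothesis printed in [4, Theorem 24] holds, and $\Omega=\{0\}$.

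Starting from $x_0=1$, we find $x_1=1$, $t_1=-1$, $y_1=z_1=3$ and $\theta_1=3/2$. Hence
$$C_2=\{z\in C:(3-z)^2\le(1-z)^2+\tfrac32\}=[\tfrac{13}8,3],$$
which misses $\Omega$. At the next step $x_2=\frac{13}8$, $y_2=\frac34x_2$ and $\theta_2=0$, so $C_3=\emptyset$.

Taking $f=0$, $L=1$, $\lambda_n=1/2$ and $\alpha_n=0$ in Theorem 6(a) gives [3, Theorem 3.1] for continuous $S$.

**Corollary 8.** *Assume* (H1)–(H4) *with $f=0$ and $\alpha_n=0$, so that $z_n=\tilde x_n$ and $\theta_n=\gamma_n\Delta_n^2+c_n$. If $\Omega$ is bounded, then the sequence of (3)–(4) converges strongly to $P_\Omega x_0$.*

*Remark 9.* The proof of Theorem 6 removes the following parts of the earlier arguments.

(i) In [4, (69)–(99)], six families of residuals are shown to vanish one after another, and [9] uses the same two-pass method for its equilibrium steps. Here (13) replaces all of this, and operator residuals such as $B_jv_n^{j-1}-B_jp$ need not be shown to vanish.

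(ii) Both [4] and [9] pass from residuals of $S^n$ to residuals of $S$ along the iteration, and [4] then invokes a demiclosedness principle. We need neither step, which is why continuity of $S$ suffices.

(iii) The variational inequalities require no separate treatment, and $w\in\Gamma$ is read off from $E_n\to0$. This removes both maximal monotonicity arguments of [4]. The Baillon–Haddad theorem and the calculus of averaged mappings are not used either.

## 4. Weak Convergence Theorem

We now apply (13) to the second algorithm of [4]. Its derivation in Step 1 above used neither (4) nor the boundedness of $\Omega$, and we keep the notation of that step. The starting point $x_1$ is any point of the domain of $B_1$, which is $C$ or $H$. Condition (5) is not imposed.

**Theorem 10.** *Assume* (H1)–(H4), *$\beta_n\le\beta<1$, and $\sum_n(\alpha_n+\gamma_n+c_n)<\infty$. Let $x_{n+1}=y_n$, with $y_n$ given by (3). Then*

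(a) *$\{x_n\}$ converges weakly to a point $w\in\Omega$;*

(b) *$P_\Omega x_n\to w$, whether or not $\Omega$ is bounded.*

*Proof.* *Step 1 (the residuals vanish).* Let $p\in\Omega$ and $n\ge n_0$. Substituting (13) into
$$\|x_{n+1}-p\|^2=(1-\beta_n)\|x_n-p\|^2+\beta_n\|k_n-p\|^2-\beta_n(1-\beta_n)\|x_n-k_n\|^2$$
gives
$$\|x_{n+1}-p\|^2+a\sigma_nE_n+a(1-\beta)\|x_n-k_n\|^2\le\|x_n-p\|^2+\varepsilon_n(p).\tag{15}$$
The right side is $(1+\gamma_n)\|x_n-p\|^2$ plus a summable term. Since $\prod(1+\gamma_n)<\infty$, the sequence $\{x_n\}$ is bounded. Hence, for every nonempty bounded $K\subset\Omega$, the tails $e_n(K)=\sum_{i\ge n}\sup_{p\in K}\varepsilon_i(p)$ tend to zero, and
$$\|x_l-p\|^2\le\|x_n-p\|^2+e_n(K),\quad p\in K,\ l\ge n\ge n_0.\tag{16}$$
It follows that $\lim\|x_n-p\|$ exists for every $p\in\Omega$. Then (15) gives $E_n\to0$ and $x_n-k_n\to0$. Consequently $v_n^j-x_n\to0$ for all $j$, and $R_nz_n=(z_n-k_n)/(1-\delta_n)\to0$. Also $x_{n+1}-x_n=\beta_n(k_n-x_n)\to0$, so $z_{n+1}-z_n\to0$.

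*Step 2 (weak cluster points lie in $\Omega$).* Let $x_{n_i}\rightharpoonup w$. By Lemma 2(ii), $w$ solves all $m$ equilibrium problems. By (8),
$$f(w)\le f(t_{n_i})+\langle\nabla f(w),w-t_{n_i}\rangle\to\min_Cf,$$
so $w\in\Gamma$.

For $S$ we use a double limit, as in the demiclosedness principle of [2], but we apply it to $s_n=S^nz_n$ instead of $z_n$. This avoids uniform continuity. The sequence $\{s_n\}$ is bounded, and $s_{n_i}\rightharpoonup w$. Fix $l\ge1$. Since $z_{n+l}-z_n\to0$ and $R_{n+l}z_{n+l}\to0$, Lemma 4(ii) gives $R_{n+l}z_n\to0$. Therefore
$$R_ls_n=R_{n+l}z_n-R_nz_n\to0\quad(n\to\infty).$$
Apply (12) with index $l$ to the pair $(s_{n_i},w)$ and let $i\to\infty$. The inner product tends to zero, so
$$(1-\kappa)\|R_lw\|^2\le\gamma_l\sup_n\|s_n-w\|^2+c_l.$$
Thus $R_lw\to0$ as $l\to\infty$, and $Sw=w$ by Lemma 4(iii).

*Step 3 (convergence).* For (a) we use Opial's argument [16]. If $w$ and $w'$ are weak cluster points, then $\|x_n-w\|^2-\|x_n-w'\|^2$ converges by Steps 1 and 2. Hence $\langle x_n,w-w'\rangle$ converges, which gives $\langle w,w-w'\rangle=\langle w',w-w'\rangle$. So $w=w'$, and the bounded sequence $\{x_n\}$ converges weakly to $w$.

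For (b), let $p_n=P_\Omega x_n$ and $d=\lim\|x_n-w\|^2$. Since $\|x_n-p_n\|\le\|x_n-w\|$, the set $K=\{p_n:n\ge1\}$ is bounded. For fixed $n$, weak convergence gives $\|x_l-p_n\|^2\to d+\|w-p_n\|^2$ as $l\to\infty$. Taking $p=p_n$ in (16), we obtain
$$\|w-p_n\|^2\le\|x_n-w\|^2-d+e_n(K),\quad n\ge n_0.$$
The right side tends to zero. □

*Remark 11.* Theorem 10 contains [4, Theorem 30]. It dispenses with uniform continuity of $S$, with (B1) and (B2), and with the boundedness of $\Omega$ in part (b). The case $f=0$, $\alpha_n=0$ gives [3, Theorem 4.1].

## References

[1] J.-W. Peng and J.-C. Yao, "A new hybrid-extragradient method for generalized mixed equilibrium problems, fixed point problems and variational inequality problems," *Taiwanese Journal of Mathematics*, vol. 12, pp. 1401–1432, 2008.

[2] D. R. Sahu, H.-K. Xu, and J.-C. Yao, "Asymptotically strict pseudocontractive mappings in the intermediate sense," *Nonlinear Analysis*, vol. 70, pp. 3502–3511, 2009.

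[3] G. Cai and S. Bu, "Strong and weak convergence theorems for general mixed equilibrium problems and variational inequality problems and fixed point problems in Hilbert spaces," *Journal of Computational and Applied Mathematics*, vol. 247, pp. 34–52, 2013.

[4] L.-C. Ceng and J.-L. Ho, "Hybrid extragradient method with regularization for convex minimization, generalized mixed equilibrium, variational inequality and fixed point problems," *Abstract and Applied Analysis*, vol. 2014, Article ID 436069, 27 pages, 2014.

[5] G. M. Korpelevich, "An extragradient method for finding saddle points and for other problems," *Ekonomika i Matematicheskie Metody*, vol. 12, pp. 747–756, 1976.

[6] W. Takahashi, Y. Takeuchi, and R. Kubota, "Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 341, pp. 276–286, 2008.

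[7] Y. Kimura and W. Takahashi, "On a hybrid method for a family of relatively nonexpansive mappings in a Banach space," *Journal of Mathematical Analysis and Applications*, vol. 357, pp. 356–363, 2009.

[8] H. H. Bauschke, J. Chen, and X. Wang, "A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition," arXiv:1211.1639, 2012.

[9] D. V. Hieu, "Parallel hybrid methods for generalized equilibrium problems and asymptotically strictly pseudocontractive mappings," arXiv:1601.02218, 2016.

[10] M. O. Uba, "A hybrid method for countable equilibrium, variational inequality and maximal monotone inclusion problems with fixed point constraints," arXiv:2606.00575, 2026.

[11] Z. He and W.-S. Du, "Strong convergence theorems for equilibrium problems and fixed point problems: a new iterative method, some comments and applications," *Fixed Point Theory and Applications*, vol. 2011, article 33, 2011.

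[12] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *The Mathematics Student*, vol. 63, pp. 123–145, 1994.

[13] P. L. Combettes and I. Yamada, "Compositions and convex combinations of averaged nonexpansive operators," *Journal of Mathematical Analysis and Applications*, vol. 425, pp. 55–70, 2015.

[14] F. E. Browder and W. V. Petryshyn, "Construction of fixed points of nonlinear mappings in Hilbert space," *Journal of Mathematical Analysis and Applications*, vol. 20, pp. 197–228, 1967.

[15] K. Fan, "A generalization of Tychonoff's fixed point theorem," *Mathematische Annalen*, vol. 142, pp. 305–310, 1961.

[16] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings," *Bulletin of the American Mathematical Society*, vol. 73, pp. 591–597, 1967.
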